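\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\Ca}{\mc{C}^\flat_{\bm{a}}}
\newcommand{\Pa}{\mc{P}^\flat_{\bm{a}}}

\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{Universal vertex normals: a Steinitz theorem for polytopes in nondegenerate
V-representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The configurations of $N$ points in $\R^d$ that have $N$ prescribed directions as vertex
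normals form a polyhedral convex cone, which Rieger proposed as a parameter domain for
optimization over convex bodies.
We ask whether one such cone can contain every combinatorial type of $d$-polytope with
$N$ vertices.
For $d=3$ we show that it can.
We give an explicit sequence of directions whose first $N$ terms serve all $3$-polytopes
with $N$ vertices, for every $N$, and we prove that a subset of the sphere contains such a
sequence if and only if it is not covered by finitely many great circles.
Evenly distributed directions, in contrast, miss some types.
Finally, we show that for $d\ge4$ any $N$ directions miss a simplicial polytope with only
$O(N^{1/\lfloor d/2\rfloor}\log N)$ vertices.
\end{abstract}

\section{Introduction}

By Steinitz's theorem, every $3$-connected planar graph is the graph of a $3$-polytope,
see \cite[Chapter 4]{Ziegler}.
Several refinements state that a part of the geometry can be fixed in advance, such as
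the shape of a facet \cite{BG}, a shadow boundary \cite{Barnette}, or a smooth strictly
convex body that touches all edges \cite{Schramm}.
Statements of this kind tend to fail in dimension four, see \cite{RGZ} and \cite{Dobbins}.

\medskip

Numerical shape optimization suggests prescribing a different kind of data.
Rieger \cite{Rieger} fixes directions $a_1,\ldots,a_N\in\R^d$ and considers the polytopes
$\co\{x_1,\ldots,x_N\}$ for which $a_i$ is an outer normal at $x_i$ for every $i$.
The admissible configurations form a polyhedral convex cone $\Ca$, and in its interior
all $N$ points are distinct vertices.
An advantage of this cone over a fixed mesh is that the combinatorial type of the
polytope is free to change.
The extent of this freedom is not examined in \cite{Rieger}.
We ask whether it can be complete: are there $N$ directions for which $\interior\Ca$
contains \emph{every} combinatorial type with $N$ vertices?

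The question resembles the universal point set problem in graph drawing, where the
vertices of any planar graph with $n$ vertices are to be placed on a fixed set of points.
There, $n$ points do not suffice when $n\ge15$, see \cite{CHK}, and sets of almost linear
size were found only recently by Gordon \cite{Gordon}.
In our problem the graph is formed by the normal fan of the polytope, and the prescribed
points must lie in its faces, one in each.

The closest earlier result that we know is due to Eppstein \cite{Eppstein}.
He proves that for every smooth convex curve not contained in a line, every plane graph
has a straight-line drawing in which the curve crosses all faces.
The places where it does so depend on the graph, and the drawing is not required to come
from a polytope.
We need to fix exactly one point per face before the graph is known, and we need a
drawing that has a convex lifting.

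Our construction uses three known tools.
The first is the canonical ordering of Kant \cite{Kant}, whose version for triangulations
also underlies \cite{Eppstein}.
The second is the use of rapidly growing coordinates, as in the stretched grid of
\cite{BMN} and the universal point sets of \cite{FT} and \cite{BCDE}.
The last of these papers combines such coordinates with canonical orderings.
The third is Maxwell's correspondence between equilibrium stresses and liftings,
see \cite{Aurenhammer}.
We add an order in which the faces can be matched with the prescribed points, and a fixed
point argument that brings the drawing into equilibrium without disturbing the matching.

\medskip

Our main result is that the answer is positive for $d=3$, and that the first $N$ terms
of the single sequence
\begin{equation}\label{explicit}
a_1=(1,1,0)^T,\qquad a_j=(-10^j,\,10^{-6j^2},\,1)^T\quad\text{for }j\ge2
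\end{equation}
work for every $N\ge4$.
Section \ref{sec:background} contains the definitions.
In Section \ref{sec:order} we order the faces of a plane graph, in Section
\ref{sec:drawings} we construct a family of drawings with one prescribed point in every
face, and in Section \ref{sec:equilibrium} we show that one of these drawings lifts.
In Section \ref{sec:universal} we deduce the main result and determine all subsets of the
sphere from which such a sequence can be chosen
(Theorems \ref{thm:main} and \ref{thm:characterization}).
In Section \ref{sec:galerkin} we show that Galerkin sequences in the sense of
\cite{Rieger} can come very close to representing all types, but that evenly distributed
ones always miss some (Theorem \ref{thm:diffuse}).
In Section \ref{sec:higher} we prove that for $d\ge4$ and large $N$ the answer is negative
by a wide margin, even for simplicial polytopes (Theorem \ref{thm:higher}).

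\section{Background and definitions}
\label{sec:background}

We write $P\cong Q$ if the polytopes $P$ and $Q$ are combinatorially equivalent, and we
then use the same names for corresponding vertices and facets.
The vertex set of $P$ is $\ext P$, its normal cone at $x$ is $\mc{N}_P(x)$, and $[x]_i$
is the $i$-th coordinate of a vector $x$.

\subsection{Polytopes with prescribed vertex normals}

A direction is a nonzero vector, considered up to positive scaling, and is identified
with a point of $S^{d-1}$.
For pairwise distinct directions $\bm{a}=(a_1,\ldots,a_N)$ we use the spaces
\begin{align*}
&\Ca:=\{\bm{x}\in\R^{d\times N}:a_i^Tx_j\le a_i^Tx_i\ \text{for all}\ i\neq j\},\\
&\Pa:=\{\co\{\bm{x}\}:\bm{x}\in\Ca\}
\end{align*}
from \cite{Rieger}, where $\{\bm{x}\}=\{x_1,\ldots,x_N\}$.
By \cite[Section 4]{Rieger}, we have $\bm{x}\in\interior\Ca$ if and only if all these
inequalities are strict.
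In that case the $x_i$ are distinct vertices, and
$a_i\in\interior\mc{N}_{\co\{\bm{x}\}}(x_i)$ for all $i$.

\begin{definition}
Let $d\ge2$.
\begin{itemize}
\item [a)] A tuple $\bm{a}\in\R^{d\times N}$ admits a polytope $Q$ if $Q\cong P$ for some
$P\in\Pa$.
\item [b)] A tuple $\bm{a}\in\R^{d\times N}$ with $N>d$ is universal if for every
$d$-polytope $Q$ with $N$ vertices there is $\bm{x}\in\interior\Ca$ with
$\co\{\bm{x}\}\cong Q$.
\item [c)] A sequence $(a_j)_{j\ge1}$ of directions is universal if $(a_1,\ldots,a_N)$
is universal for every $N>d$.
\end{itemize}
\end{definition}

The assignment of directions to vertices may depend on $Q$.
For $d=2$ every tuple is universal, because the unit vectors $a_i$ themselves form an
admissible $N$-gon.
We record three simple facts.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item [a)] A polytope $P$ belongs to $\Pa$ if and only if there is an injection
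$\iota:\ext P\to\{1,\ldots,N\}$ with $a_{\iota(v)}\in\mc{N}_P(v)$ for all $v$.
\item [b)] If $\bm{a}$ admits a simplicial $d$-polytope $Q$, then there is $P\cong Q$
such that each vertex of $P$ is the unique maximizer on $P$ of some $x\mapsto a_i^Tx$.
\item [c)] If $\bm{a}$ is universal and $T\in\R^{d\times d}$ is invertible, then
$T\bm{a}$ is universal.
\end{itemize}
\end{lemma}

\begin{proof}
a) If $P=\co\{\bm{x}\}$ with $\bm{x}\in\Ca$, choose $\iota(v)$ with $x_{\iota(v)}=v$.
Conversely, put $x_{\iota(v)}:=v$, and let each remaining $x_i$ maximize $a_i^Tx$ on $P$.

b) Normalize the $a_i$, take a realization of $Q$ as in a), and move every vertex $v$ to
$v+ta_{\iota(v)}$.
For $t>0$ the inequalities become strict, and for small $t$ the type of a simplicial
polytope does not change.

c) Replace $\bm{x}$ with $T^{-T}\bm{x}$.
\end{proof}

\subsection{Stacking}

Let $d\ge3$, and let $F$ be a facet of a $d$-polytope $Q$ that is a simplex.
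To stack a vertex $o$ onto $F$ means to form $\co(Q\cup\{o\})$, where $o$ lies strictly
beyond $F$ and strictly beneath all other facets.
It is well known that this can be undone in every realization.

\begin{lemma}\label{lem:unstack}
Let $Q'$ arise from $Q$ by stacking $o$ onto $F$, and let $P'\cong Q'$.
Then $P:=\co(\ext P'\setminus\{o\})$ satisfies $P\cong Q$, with the same names for the
vertices.
Every tuple that admits $Q'$ also admits $Q$.
\end{lemma}

\begin{proof}
The $d$ edges at $o$ generate the tangent cone of $P'$ at $o$.
Hence the closed half-space that contains $o$ and has the $d$ neighbors of $o$ on its
boundary meets $P'$ exactly in the simplex spanned by these $d+1$ points.
Cutting off this simplex leaves $P$, whose facets are $F$ and the facets of $P'$ that do
not contain $o$.
The last statement follows from $\mc{N}_{P'}(v)\subset\mc{N}_P(v)$ and
Lemma \ref{lem:basic}a).
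\end{proof}

\section{An order on the faces of a plane graph}
\label{sec:order}

In Sections \ref{sec:order} to \ref{sec:equilibrium} we fix a $3$-connected plane graph
$H$ with $m$ inner faces whose outer face is a triangle $v_-v_+v_\infty$.
These three vertices will be placed at infinity, so we call all other vertices
\emph{finite}.
The following canonical ordering is due to Kant \cite{Kant}, see also
\cite[Section 3]{Schmidt}.

\begin{theorem}\label{thm:Kant}
The vertices of $H$ can be partitioned into blocks $V_0,\ldots,V_K$ with
$V_0=\{v_-,v_+\}$ and $V_K=\{v_\infty\}$ such that the subgraphs $H_k$ induced by
$V_0\cup\ldots\cup V_k$ have the following properties for $1\le k\le K$.
\begin{itemize}
\item [a)] The outer face of $H_k$ is bounded by a cycle, which consists of the edge
$C_0:=v_-v_+$ and a path $C_k$ from $v_-$ to $v_+$.
\item [b)] The path $C_k$ arises from $C_{k-1}$ by replacing a subpath $B_k$ with a path
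$A_k$ that has the same ends and whose interior vertices form the set $V_k$.
All neighbors of $V_k$ in $H_{k-1}$ lie on $B_k$.
If $\#V_k>1$, then all vertices in $V_k$ have degree two in $H_k$.
\item [c)] If $k<K$, then every vertex in $V_k$ has a neighbor in a later block.
\end{itemize}
\end{theorem}

We regard all these paths as running from left to right, and we call the edges of
$C_0,\ldots,C_{K-1}$ \emph{contour edges}.
Edges from $V_k$ to interior vertices of $B_k$ are called \emph{middle edges}.
They occur only when $\#V_k=1$.
Every inner face $f$ is created in exactly one step $k$, and it is bounded by a subpath
$L_f$ of $B_k$ and by edges incident with $V_k$.
Since $B_K=C_{K-1}$, every contour edge lies on exactly one of the paths $L_f$.

\medskip

We arrange the contour edges in a list.
Start with the edge $v_-v_+$, and for $k=1,\ldots,K-1$ insert the edges of $A_k$, from
left to right, immediately after the rightmost edge of $B_k$.
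Let $\prec$ be the resulting total order.
By induction on $k$, the edges of each $C_k$ increase from left to right, and after
step $k$ the list ends with the rightmost edge of $C_k$.
We number the inner faces $f_1,\ldots,f_m$ so that the rightmost edges $e_i$ of the paths
$L_{f_i}$ satisfy
\[e_m\prec e_{m-1}\prec\ldots\prec e_1.\]
Then $f_m$ is the inner face at the edge $v_-v_+$, and $f_1$ is the inner face at the
edge $v_+v_\infty$.

For $k\ge1$, the rightmost edge of $B_k$ is $e_{j+1}$ for some $j$, which we call the
\emph{level} of $V_k$ and of its vertices.
Different blocks have different levels.
The vertex $v_\infty$ has level $0$, and finite vertices have levels in
$\{1,\ldots,m-1\}$.
For a finite vertex $z\in V_k$, let $\rho(z)$ be the edge of $A_k$ with left end $z$.

\begin{lemma}\label{lem:order}
The following statements hold.
\begin{itemize}
\item [a)] Let $e$ be a contour edge with left end $u$ and right end $w$.
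Then $\rho(u)\preceq e$ if $u$ is finite, and $e\prec\rho(w)$ if $w$ is finite.
\item [b)] If a finite vertex of level $j$ lies on a contour edge $e$, then
$e_{j+1}\prec e$.
In particular, finite ends of $e_i$ have level at least $i$.
\item [c)] The finite vertices on $B_k$ have larger level than $V_k$.
\item [d)] If $f_i$ is created in step $k$, then the level of $V_k$ is smaller than $i$.
\item [e)] At most $j$ finite vertices have level $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z\in V_k$ be finite and of level $j$.
The assertions about $z$ in a) and b) hold for the two edges of $A_k$ at $z$.
Every other contour edge at $z$ appears in a step $k'>k$ in which $z$ is an end of
$B_{k'}$, and it comes later in the list than the edge at $z$ that it replaces.
If $z$ is the right end of $B_{k'}$, then $A_{k'}$ is inserted immediately after the
replaced edge and hence still before $\rho(z)$.
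Thus a) and b) follow by induction.

Now let $j$ be the level of any block $V_k$ with $k\ge1$.
Every edge $e$ of $B_k$ satisfies $e\preceq e_{j+1}$.
This gives d), and together with b) it gives c).

For e) we may assume that $\#V_k>1$.
Then all edges of $A_k$ lie on the single face created in step $k$.
Two faces of $H$ share at most one edge, so these edges lie on paths $L_{f_i}$ with
pairwise distinct $i$.
For such an edge $e$ we have $e_{j+1}\prec e\preceq e_i$, and hence $i\le j$.
\end{proof}

\section{Drawings with one point in every face}
\label{sec:drawings}

The prescribed points move to the left and approach the horizontal axis rapidly.

\begin{definition}
A finite or infinite sequence of points $p_j=(-s_j,t_j)^T$ is stretched if
$s_1\ge10$ and consecutive terms satisfy
\[s_{j+1}\ge10s_j\quad\text{and}\quad0<t_{j+1}\le s_j^{-11}t_j.\]
\end{definition}

We fix a stretched sequence $p_1,\ldots,p_m$ and put
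\[\eps:=t_m/s_m,\quad r_-:=(-1,-\eps)^T,\quad r_+:=(1,-\eps)^T,\quad r_\infty:=(0,1)^T.\]
Every finite vertex $z$ will be placed at a point $(\xi_z,\eta_z)^T$.
Edges between finite vertices are drawn as segments.
Edges from a finite vertex to $v_-$, $v_+$ and $v_\infty$ are drawn as rays with
directions $r_-$, $r_+$ and $r_\infty$, respectively.
The three outer edges are not drawn.

\medskip

We begin with the abscissae.
For a finite vertex $z$ of level $j$, let $\gamma_z:=1/s_j$, let $i(z)$ be the largest
index $i$ with $\rho(z)\preceq e_i$, and define
\[\xi_z:=-2s_{i(z)}-\gamma_z-2\sum_{w:\,\rho(z)\prec\rho(w)}\gamma_w.\]

\begin{lemma}\label{lem:abscissae}
The following statements hold.
\begin{itemize}
\item [a)] A finite vertex $z$ of level $j$ satisfies $-3s_j\le\xi_z<0$.
\item [b)] If a contour edge has finite left end $u$ and finite right end $w$, then
$\xi_w-\xi_u\ge\gamma_u+\gamma_w$.
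\item [c)] Let $e_i$ have left end $u$ and right end $w$.
Then $\xi_u\le-2s_i$ if $u$ is finite, and $\xi_w>-s_i$ if $w$ is finite.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{lem:order}e) gives $2\sum_z\gamma_z\le2\sum_jj10^{-j}<1$, so
\begin{equation}\label{range}
-3s_{i(z)}\le\xi_z\le-2s_{i(z)}.
\end{equation}
If $z$ has level $j$, then $e_{j+1}\prec\rho(z)\preceq e_{i(z)}$.
Hence $i(z)\le j$, which proves a).
In b), Lemma \ref{lem:order}a) gives $\rho(u)\prec\rho(w)$ and thus $i(u)\ge i(w)$, and
the claim follows from the definition of $\xi$.
In c), the same lemma gives $i(u)\ge i$ and $i(w)<i$, and we apply \eqref{range}.
\end{proof}

The ordinates depend on a parameter that distributes the bending of each path $A_k$ among
its vertices.
Let $\Delta$ be the set of all nonnegative vectors $\mu=(\mu_z)_z$, indexed by the finite
vertices, with $\sum_{z\in V_k}\mu_z=1$ for $1\le k<K$.
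Given $\mu\in\Delta$, we treat $k=1,\ldots,K-1$ in turn.
Let $V_k$ have level $j$, write $A_k=(u,z_1,\ldots,z_n,w)$, and put $Y:=t_js_j^{-7}$ and
\[\sigma:=\begin{cases}\eps,&u=v_-,\\[1mm]
\dfrac{Y-\eta_u}{\xi_{z_1}-\xi_u},&u\neq v_-,\end{cases}
\qquad
\theta_k:=\begin{cases}\sigma+\eps,&w=v_+,\\[1mm]
\dfrac{Y-\eta_w+\sigma(\xi_w-\xi_{z_1})}{\sum_{z\in V_k}\mu_z(\xi_w-\xi_z)},&w\neq v_+.
\end{cases}\]
For $z\in V_k$ we define $\eta_z:=g_k(\xi_z)$, where
\begin{equation}\label{def:g}
g_k(\xi):=Y+\sigma(\xi-\xi_{z_1})-\theta_k\sum_{z\in V_k}\mu_z\max\{\xi-\xi_z,0\}.
\end{equation}
By the choice of $\sigma$ and $\theta_k$, the whole path $A_k$ is drawn on the graph
of $g_k$.
The denominators are positive by Lemma \ref{lem:abscissae}b), so all these quantities are
continuous on $\Delta$.
The following estimates hold uniformly in $\mu$.

\begin{lemma}\label{lem:ordinates}
Let $\mu\in\Delta$, let $1\le k<K$, and let $V_k$ have level $j$.
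\begin{itemize}
\item [a)] We have $\theta_k>0$, and $10t_{j+1}\le\eta_z<t_j$ for all $z\in V_k$.
\item [b)] Every finite vertex of level smaller than $j$ lies strictly above the line
through any edge of $A_k$.
\end{itemize}
\end{lemma}

\begin{proof}
We keep the above notation, write $s:=s_j\ge10$, and use parts a) and b) of
Lemma \ref{lem:abscissae} throughout.

a) We argue by induction on $k$.
By Lemma \ref{lem:order}c), finite ends of $A_k$ have ordinates in
$(0,t_{j+1})\subset(0,Y)$.
Since $j<m$, we also have $6s\eps\le t_m\le Y$.
Hence $0<\sigma\le Ys$ and $\theta_k>0$, and $g_k$ is concave.
For $z\in V_k$ we obtain
\[\eta_z\le Y+3s\sigma\le Ys^3<t_j.\]
If $w$ is finite, then concavity gives
$\eta_z\ge Y(\xi_w-\xi_z)/(\xi_w-\xi_{z_1})\ge Y/(3s^2)$.
If $w=v_+$, then $\eta_z\ge Y-3s\eps\ge Y/2$.
In both cases $\eta_z\ge Ys^{-3}=t_js^{-10}\ge10t_{j+1}$.

b) The last edge of $A_k$ has slope $-\eps$ or slope at least $-s\eta_{z_n}\ge-Ys^4$.
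So all edges of $A_k$ have slopes in $[-Ys^4,Ys]$, and over the interval $[-3s,0]$ the
lines through them have height at most $Ys^3+3Ys^5<t_j$.
A finite vertex of level smaller than $j$ has its abscissa in this interval, and by a)
its ordinate is at least $10t_j$.
\end{proof}

Every parameter yields a drawing that separates the prescribed points.

\begin{proposition}\label{prop:drawing}
For every $\mu\in\Delta$ the drawing has no crossings.
It divides $\R^2$ into closed regions $Z_1,\ldots,Z_m$, where $Z_i$ is bounded by the
drawn edges of $f_i$, and we have $p_i\in\interior Z_i$ for all $i$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:abscissae}b), each $C_k$ with $1\le k<K$ is drawn as the graph of a
continuous function on $\R$.
We show by induction that $H_k$ is drawn without crossings on and below $C_k$, and that
it divides this part of the plane into regions corresponding to its inner faces.
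For $k=1$ the only region is $Z_m$.

Let $1<k<K$ and $z\in V_k$.
Every edge of $B_k$ lies on some $A_{k'}$ and has an end in $V_{k'}$.
By Lemmas \ref{lem:order}c) and \ref{lem:ordinates}b), the vertex $z$ therefore lies
strictly above the lines through all edges of $B_k$.
Follow a half-line from $z$ for as long as its abscissa stays in the range of $B_k$.
The height above $B_k$ is positive at $z$ and strictly decreasing near each of its zeros.
So it has at most one zero, after which it is negative.
It follows that an edge from $z$ to a finite vertex of $B_k$ runs strictly above $B_k$
until it ends, and that an edge to another vertex of $V_k$ runs strictly above $B_k$.
The latter also holds for a ray from $z$ to $v_-$ or $v_+$, because it is parallel to the
corresponding ray of $B_k$ and lies above it.

The new edges do not cross each other.
Indeed, either they all lie on the graph of $g_k$, or they all start at one vertex and
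meet $B_k$ at most at their other ends.
Thus they divide the part between $B_k$ and $A_k$ into the faces created in step $k$.
In the last step, the vertical rays to $v_\infty$ divide the part above $C_{K-1}$ into
the remaining faces.

\medskip

Let $f_i$ be created in step $k$, so that $V_k$ has level $j<i$, and let $\Lambda$ be the
vertical line through $p_i$.
If $i<m$, then by Lemma \ref{lem:abscissae}c) the line $\Lambda$ meets $L_{f_i}$ in the
relative interior of $e_i$, and it enters $Z_i$ there from below.
This happens strictly below $p_i$, because the finite ends of $e_i$ have ordinates less
than $t_i$ by Lemmas \ref{lem:order}b) and \ref{lem:ordinates}a), and $r_\pm$ point
downwards.
If $i=m$, then all sufficiently low points of $\Lambda$ lie in $Z_i$.

Finite vertices in $V_k$ have abscissae at least $-3s_j>-s_i$.
Hence $\Lambda$ can leave $Z_i$ only through the edge of $f_i$ that joins the left end
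$u$ of $L_{f_i}$ to a vertex $z\in V_k$.
If $k=K$, this edge is vertical or not drawn, and it misses $\Lambda$.
If $k<K$, then $\eta_z\ge10t_{j+1}\ge10t_i$.
For finite $u$ we have $\xi_u\le-2s_i$ and $\eta_u>0$, so the edge meets $\Lambda$ at
height at least $\eta_z/2$.
For $u=v_-$ it meets $\Lambda$ at height at least $\eta_z-\eps s_i\ge9t_i$.
In both cases it passes strictly above $p_i$.
\end{proof}

\section{Equilibrium and lifting}
\label{sec:equilibrium}

For an edge $e$ at a finite vertex $z$, let $h_{z,e}$ be the unit vector pointing from $z$
along $e$.
We want to balance the forces at the vertices block by block, starting from the top.
A path $A_k$ with $n$ interior vertices must satisfy $2n$ equations, but has only $n+1$
edges.
The parameter $\mu$ supplies the missing $n-1$ unknowns.

\begin{proposition}\label{prop:equilibrium}
There are $\mu\in\Delta$ with positive entries and weights $\omega_e>0$ on the drawn edges
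such that every finite vertex $z$ satisfies
\begin{equation}\label{equilibrium}
\sum_{e\ni z}\omega_eh_{z,e}=0.
\end{equation}
\end{proposition}

\begin{proof}
For every $\mu\in\Delta$ we construct positive weights and a vector $\hat\mu\in\Delta$
with positive entries, all depending continuously on $\mu$.
Give the rays to $v_\infty$ weight $1$, and treat $k=K-1,\ldots,1$ in turn.
In step $k$, the edges from $V_k$ to later blocks already have weights, and we assign
weights to the edges of $A_k$ and to the middle edges.

Let $z_1,\ldots,z_n$ be the interior vertices of $A_k$ and $\sigma_0,\ldots,\sigma_n$ the
slopes of its edges, from left to right.
By \eqref{def:g} we have $\sigma_{i-1}-\sigma_i=\theta_k\mu_{z_i}$.
Define linear forms $\phi_i(F):=[F]_2-\sigma_i[F]_1$ on $\R^2$, and let $F_i$ be the sum
of $\omega_eh_{z_i,e}$ over all edges $e$ from $z_i$ to later blocks.
This sum is nonempty by Theorem \ref{thm:Kant}c).
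By Lemma \ref{lem:order}c), each of these edges leads to $v_\infty$ or to a finite vertex
of smaller level.
Hence Lemma \ref{lem:ordinates}b) gives
\begin{equation}\label{positive}
\phi_{i-1}(F_i)>0\quad\text{and}\quad\phi_i(F_i)>0.
\end{equation}
If there are middle edges, then $n=1$.
In this case let $M$ be the sum of their vectors $h_{z_1,e}$, give each of them the weight
\[\kappa:=\min_{i\in\{0,1\}}\frac{\phi_i(F_1)}{1+|\phi_i(M)|},\]
and replace $F_1$ with $F_1+\kappa M$.
This preserves \eqref{positive}.

Write $\alpha_i:=\phi_{i-1}(F_i)$ and $\beta_i:=\phi_i(F_i)$.
There are unique positive numbers $\hat\mu_{z_1},\ldots,\hat\mu_{z_n}$ with sum $1$ and
$\alpha_i/\hat\mu_{z_i}=\beta_{i+1}/\hat\mu_{z_{i+1}}$ for $1\le i<n$.
Therefore the formulas
\[T_{i-1}:=\frac{\beta_i}{\theta_k\hat\mu_{z_i}}\quad\text{and}\quad
T_i:=\frac{\alpha_i}{\theta_k\hat\mu_{z_i}}\quad\text{for }1\le i\le n\]
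consistently define positive numbers $T_0,\ldots,T_n$.
We give the edges of $A_k$ the weights $T_i(1+\sigma_i^2)^{1/2}$, from left to right,
which completes step $k$.
The left-hand side of \eqref{equilibrium} at $z_i$ is now
\[R_i=F_i+T_i(1,\sigma_i)^T-T_{i-1}(1,\sigma_{i-1})^T,\]
and we compute
\begin{equation}\label{residual}
\phi_{i-1}(R_i)=\alpha_i(1-\mu_{z_i}/\hat\mu_{z_i}),\qquad
\phi_i(R_i)=\beta_i(1-\mu_{z_i}/\hat\mu_{z_i}).
\end{equation}

The set $\Delta$ is convex and compact, so by Brouwer's theorem the continuous map
$\mu\mapsto\hat\mu$ has a fixed point.
Its entries are positive.
For this $\mu$ we have $\sigma_{i-1}>\sigma_i$, so $\phi_{i-1}$ and $\phi_i$ are linearly
independent, and \eqref{residual} gives $R_i=0$ in every block.
\end{proof}

We now apply Maxwell's construction.
Since our drawing has unbounded edges, we include the short argument.

\begin{corollary}\label{cor:lifting}
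For $\mu$ as in Proposition \ref{prop:equilibrium} there are affine functions
$\ell_1,\ldots,\ell_m:\R^2\to\R$ such that $\ell:=\max_i\ell_i$ satisfies
$Z_i=\{p:\ell(p)=\ell_i(p)\}$ for all $i$.
The vertices of the convex polyhedron $Z_i$ are the finite vertices of $f_i$.
\end{corollary}

\begin{proof}
The edges at a finite vertex $z\in V_k$ do not lie on one line, as $\theta_k\mu_z>0$.
By \eqref{equilibrium}, all angles between consecutive edges are therefore less
than $\pi$.
So the regions $Z_i$ are convex and have the stated vertices.

If an edge $e$ separates $Z_i$ from $Z_j$, we require that
\[\ell_j(p)-\ell_i(p)=\omega_e\,n_e^T(p-q_e),\]
where $q_e\in e$ and $n_e$ is the unit normal of $e$ pointing into $Z_j$.
Rotating \eqref{equilibrium} by a right angle shows that these increments add up to zero
around every vertex.
Since the plane is simply connected, such functions $\ell_i$ exist.
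The function that equals $\ell_i$ on $Z_i$ is continuous and has a convex fold along
every edge.
It is thus convex on all lines that avoid the vertices, and by continuity it is convex.
Hence it equals $\ell$.
The convex set $\{\ell=\ell_i\}$ contains $Z_i$, and it does not extend across any edge
of $Z_i$ because $\omega_e>0$.
\end{proof}

\section{Universal sequences in $\R^3$}
\label{sec:universal}

The regions $Z_i$ account for all but one of the normal cones of the desired polytope.
The remaining one belongs to the outer triangle.
We write $b:=(1,1,0)^T$ and $\bar p_j:=(-s_j,t_j,1)^T$.

\begin{proposition}\label{prop:polytope}
Let $Q$ be a $3$-polytope with $m+1$ vertices, let $o$ be a vertex of degree three, and
let $p_1,\ldots,p_m$ be stretched.
Then there are points $x_0,\ldots,x_m\in\R^3$ with $\co\{x_0,\ldots,x_m\}\cong Q$, where
$x_0$ corresponds to $o$, such that
\begin{align}
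&\bar p_i^Tx_i>\bar p_i^Tx_j&&\text{for }1\le i\le m,\ 0\le j\le m,\ j\neq i,\label{exposed}\\
&b^Tx_0>b^Tx_1>b^Tx_j&&\text{for }2\le j\le m.\label{ranked}
\end{align}
\end{proposition}

\begin{proof}
Let $H$ be the graph of the dual polytope, embedded so that the outer face corresponds
to $o$.
Take the functions from Corollary \ref{cor:lifting} and write
$\ell_i(p)=y_i^T\binom{p}{1}$ with $y_i\in\R^3$.
Since $p_i\in\interior Z_i$, we have $\bar p_i^Ty_i>\bar p_i^Ty_j$ for $j\neq i$.

The recession cone of $Z_i$ consists of all $p$ for which $i$ maximizes
$j\mapsto y_j^T\binom{p}{0}$.
It is also generated by the directions of the unbounded edges of $Z_i$, that is, by those
of $r_-,r_+,r_\infty$ whose outer vertices lie on $f_i$.
No inner face contains all three outer vertices, and $f_1$ is the only one that contains
$v_+$ and $v_\infty$.
As $(1,1)^T\in\interior\cone\{r_+,r_\infty\}$, we obtain $b^Ty_1>b^Ty_j$ for $j\ge2$.
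Adding a common vector to all $y_i$, we may also assume that $b^Ty_1<0$.

\medskip

Consider the pointed four-dimensional cone
\[\Gamma:=\{(u,\zeta)\in\R^3\times\R:[u]_3\ge0,\ y_i^Tu\le\zeta\ \text{for all}\ i\},\]
which is the closed cone over the epigraph of $\ell$.
Its extreme rays with $[u]_3>0$ correspond to the vertices of the epigraph, and hence to
the finite vertices of $H$.
Its face $[u]_3=0$ is the epigraph of $p\mapsto\max_iy_i^T\binom{p}{0}$, which by the
previous paragraph has three extreme rays, lying over $r_-$, $r_+$ and $r_\infty$.
Thus the extreme rays of $\Gamma$ correspond to the vertices of $H$.
The inequality $y_i^Tu\le\zeta$ is active exactly at the vertices of $f_i$, and
$[u]_3\ge0$ is active exactly at the outer vertices.
Hence $\Gamma$ is a cone over a polytope dual to $Q$.

By polarity, the vectors $(y_i,1)$ and $(0,0,-1,0)$ generate the extreme rays of a cone
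over a polytope equivalent to $Q$.
For small $\tau>0$ the linear form $(x,\lambda)\mapsto\lambda-\tau[x]_3$ is positive on
these generators.
Intersect the cone with the hyperplane on which this form equals $1$, and drop the
coordinate $\lambda$.
The result is a realization of $Q$ with vertices
\[x_0=(0,0,-1/\tau)^T\quad\text{and}\quad x_i=\frac{y_i}{1-\tau[y_i]_3}
\quad\text{for }1\le i\le m.\]
We have $b^Tx_0=0$ and $\bar p_i^Tx_0=-1/\tau$, and $x_i\to y_i$ as $\tau\to0$.
So \eqref{exposed} and \eqref{ranked} hold for small $\tau$.
\end{proof}

The two inequalities in \eqref{ranked} allow the direction $b$ to serve either $x_0$ or,
after $x_0$ has been deleted, $x_1$.
This removes the assumption on $Q$.

\begin{theorem}\label{thm:main}
Let $(p_j)_{j\ge1}$ be stretched.
Then the sequence given by $a_1:=b$ and $a_j:=\bar p_j$ for $j\ge2$ is universal.
In particular, the sequence \eqref{explicit} is universal.
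\end{theorem}

\begin{proof}
Let $Q$ be a $3$-polytope with $N$ vertices, and let $\bm{a}=(a_1,\ldots,a_N)$.
By Euler's formula, $Q$ has a vertex of degree three or a triangular facet.

In the first case, apply Proposition \ref{prop:polytope} with $m=N-1$ to the stretched
sequence $p_2,\ldots,p_N$.
By \eqref{exposed} and \eqref{ranked}, the resulting realization $(x_0,\ldots,x_{N-1})$
of $Q$ lies in $\interior\Ca$.

In the second case, stack a vertex $o$ onto a triangular facet, and apply Proposition
\ref{prop:polytope} with $m=N$ to the new polytope and to $p_1,\ldots,p_N$.
By Lemma \ref{lem:unstack} we have $\co\{x_1,\ldots,x_N\}\cong Q$, and by \eqref{exposed}
and \eqref{ranked} we have $(x_1,\ldots,x_N)\in\interior\Ca$.

Finally, $s_j=10^j$ and $t_j=10^{-6j^2}$ satisfy
$t_{j+1}/t_j=10^{-12j-6}\le s_j^{-11}$.
\end{proof}

By polarity, Theorem \ref{thm:main} provides $N$ rays from the origin such that every
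$3$-polytope with $N$ facets has a realization around the origin in which each facet is
pierced by exactly one ray.
By convexity of $\interior\Ca$, it also provides realizations of all types with $N$
vertices such that linear interpolation between any two of them keeps all $N$ points
distinct and extremal.

\medskip

Universal sequences exist in every set that escapes one obstruction.
The planar form of this obstruction is noted in \cite{Eppstein}.

\begin{theorem}\label{thm:characterization}
A set $D\subset S^2$ contains a universal sequence if and only if it is not covered by
finitely many great circles.
\end{theorem}

\begin{proof}
If $D$ is not covered by finitely many great circles, we can successively choose
$u_1,u_2,\ldots\in D$ such that any three of them are linearly independent.
After passing to a subsequence and applying an orthogonal map, we have
$u_n\to(-1,0,0)^T$, the normalized vectors $([u_n]_2,[u_n]_3)$ converge to $(0,1)$, and
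$[u_n]_2>0$ and $[u_n]_3>0$ for all $n$.
So $u_n$ is a positive multiple of $(-s_n,t_n,1)^T$, where $s_n\to\infty$ and
$0<t_n\to0$.

Choose $\alpha,\beta\in\R$ such that the invertible map $Tx:=x+[x]_2(\alpha,0,\beta)^T$
sends $u_1$ to a positive multiple of $b$.
For large $n$, the vector $Tu_n$ is a positive multiple of $(-s_n',t_n',1)^T$ with
\[s_n'=\frac{s_n-\alpha t_n}{1+\beta t_n}\to\infty\quad\text{and}\quad
0<t_n'=\frac{t_n}{1+\beta t_n}\to0.\]
Hence the points $(-s_n',t_n')^T$ have a stretched subsequence.
Theorem \ref{thm:main} and Lemma \ref{lem:basic}c) yield a universal sequence in $D$.

\medskip

Conversely, assume that $c$ great circles cover a universal sequence, and realize an
arbitrary $3$-polytope with $N$ vertices by its first $N$ terms.
One of the circles meets the interiors of at least $N/c$ vertex normal cones.
After a small rotation it still does so, and it avoids all facet normals.
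It meets each cone in at most one arc, and consecutive cones belong to adjacent vertices.
So the polytope has a simple path with at least $N/c$ vertices.
But Moon and Moser \cite{MM} constructed $3$-polytopes with arbitrarily large $N$ in which
every simple path has $O(N^{\log2/\log3})$ vertices.
\end{proof}

\begin{example}
Every nondegenerate arc of a circle on $S^2$ contains a universal sequence, unless the
circle is a great circle.
\end{example}

\section{Galerkin sequences in $\R^3$}
\label{sec:galerkin}

As in \cite[Section 7]{Rieger}, tuples $\bm{a}_k$ of $N_k$ unit vectors with strictly
increasing $N_k$ form a Galerkin sequence if their covering radii
$\delta_{\bm{a}_k}$ in the sphere tend to zero.
The sequence is nested if each tuple is an initial segment of the next one.
Approximation of all convex bodies can be combined with an arbitrarily slowly growing
loss in the number of vertices.

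\begin{corollary}\label{cor:galerkin}
Let $\psi:\N\to\N$ satisfy $\psi(N)\to\infty$.
Then there is a nested Galerkin sequence in $\R^3$ such that each $\bm{a}_k$ admits every
$3$-polytope with at most $N_k-\psi(N_k)$ vertices.
\end{corollary}

\begin{proof}
Take a universal sequence and a dense sequence of distinct points in $S^2$ that is
disjoint from it.
Insert the terms of the second into the first so sparsely that, for every $N$, at most
$\psi(N)$ of them occur among the first $N$ terms.
By Lemma \ref{lem:basic}a), the initial segments have the required property.
\end{proof}

We do not know whether some Galerkin sequence achieves this with $\psi=0$.
The usual ones do not.

\begin{theorem}\label{thm:diffuse}
Let $(\bm{a}_k)_k$ be a Galerkin sequence in $\R^3$ such that the uniform probability
measures on the sets $\{\bm{a}_k\}$ converge weakly to a measure $\nu$ that vanishes on
every great circle.
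Then for all large $k$ there is a simplicial $3$-polytope with $N_k$ vertices that
$\bm{a}_k$ does not admit.
\end{theorem}

\begin{proof}
Let $Q$ be a simplicial $3$-polytope with seven vertices and hence ten facets.
To each facet attach a group of at least $\lfloor(N_k-7)/10\rfloor$ new vertices, by
stacking the first one onto that facet and every further one onto a facet containing its
predecessor.
Do this so that the resulting polytope $Q_k$ has $N_k$ vertices.
The edges of $Q$ remain edges of $Q_k$, and vertices from different groups lie on no
common facet.

Assume that $\bm{a}_k$ admits $Q_k$ for infinitely many $k$, and take $P_k\cong Q_k$ as in
Lemma \ref{lem:basic}b).
Each cell $S_{k,v}:=\mc{N}_{P_k}(v)\cap S^2$ contains exactly one direction
from $\bm{a}_k$.
Along a subsequence, the cells of the seven vertices $v$ of $Q$ converge in the Hausdorff
metric to sets $S_v$.
Each $S_v$ is connected and is the intersection of $S^2$ with a closed convex cone.
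If this cone had interior points, then a fixed cap would lie in $S_{k,v}$ for large $k$,
and since $\delta_{\bm{a}_k}\to0$ it would contain two directions.
Hence $S_v$ is a point, an arc of a great circle, or a great circle.

No two of the sets $S_v$ cross transversally at a point in the relative interior of both.
Otherwise we could choose short crossing subarcs and approximate their ends by interior
points of the respective cells of $P_k$, and these two cells would have a common interior
point.
The union $S$ of the seven sets $S_v$ is connected, because cells of adjacent vertices
meet.
Regard $S$ as a finite graph on the sphere.
The sets $S_v$ that pass through a node without ending there lie on one great circle, and
together they contribute at most two to its degree.
There are at most $14$ ends, so by Euler's formula $S^2\setminus S$ has
\[2+\tfrac12\sum_{\text{nodes }q}(\deg q-2)\le9\]
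components.

Since $\nu(S)=0$, we can choose one compact connected subset of each component such that
the interiors of these sets have total measure greater than $0.95$.
For large $k$ in the subsequence, the chosen sets contain more than $0.95N_k$ directions
and miss the cells of the seven vertices of $Q$.
Cells of vertices from different groups are disjoint, so each chosen set is covered by
the cells of a single group.
Hence the cells of one of the ten groups miss all chosen sets.
But they contain at least $\lfloor(N_k-7)/10\rfloor$ directions, which is impossible for
large $k$.
\end{proof}

\begin{example}
Theorem \ref{thm:diffuse} applies to the spherical coordinate grids from
\cite[Section 7]{Rieger} with $d=3$, where $\nu$ is the image of the uniform measure on
$[0,\pi]\times[0,2\pi]$.
It also applies almost surely to the initial segments of a sequence of independent
uniformly distributed directions.
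\end{example}

\section{Higher dimensions}
\label{sec:higher}

For $d\ge4$, a $d$-polytope can have many more facets than vertex coordinates.
We use this to show that no tuple of directions can serve all ways of stacking vertices
onto it.

For a facet $F$ of a $d$-polytope $P$, let $u_F$ be an outer normal, and let $P^F$ be the
polyhedron defined by the inequalities of all other facets.
We say that a direction $a$ \emph{sees} $F$ if
\[\sup_{x\in P^F}a^Tx>\max_{x\in P}a^Tx.\]

\begin{lemma}\label{lem:sees}
The following statements hold.
\begin{itemize}
\item [a)] Two distinct facets that are seen by the same direction share a ridge.
\item [b)] The direction $a$ does not see $F$ if and only if there is a vertex $v$ of $P$
with $a\in\cone\{u_G:G\neq F,\ v\in G\}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $a$ see $F$ and $F'$, and let $\phi\le0$ and $\phi'\le0$ be the affine inequalities
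of these facets.
Choose $w\in\interior P^F$ and $w'\in\interior P^{F'}$ at which $a^Tx$ exceeds its maximum
on $P$.
The segment $[w,w']$ misses $P$ and satisfies all other facet inequalities strictly.
It is therefore covered by its nonempty relatively open subsets $\{\phi>0\}$ and
$\{\phi'>0\}$, which must share a point $y$.
Points $q$ and $q'$ in the relative interiors of $F$ and $F'$ satisfy
$\phi(q)=0>\phi'(q)$ and $\phi'(q')=0>\phi(q')$.
Hence some convex combination of $y$, $q$ and $q'$ is a common zero of $\phi$ and $\phi'$.
This is a point of $P$ that lies on $F$ and $F'$ and on no other facet, so $F\cap F'$ is
a ridge.

b) The direction $a$ does not see $F$ if and only if some vertex of $P$ maximizes $a^Tx$
on $P^F$, and the stated cone is the normal cone of $P^F$ at $v$.
\end{proof}

We count sign patterns, as Goodman and Pollack \cite{GP} and Alon \cite{Alon} did to bound
the number of polytopes.
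By \cite[Theorem 6.2.1]{Matousek}, a family of $M$ real polynomials of degree at most $D$
in $q$ variables, where $M\ge q\ge2$, attains at most
\begin{equation}\label{signs}
(50DM/q)^q
\end{equation}
sign patterns in $\{-,0,+\}^M$.

\begin{theorem}\label{thm:higher}
For every $d\ge4$ there is $c_d>0$ such that for all $N\ge2$ and all tuples
$\bm{a}\in\R^{d\times N}$ there is a simplicial $d$-polytope with at most
\[c_dN^{1/\lfloor d/2\rfloor}\log N\]
vertices that $\bm{a}$ does not admit.
\end{theorem}

\begin{proof}
All implied constants depend only on $d$.
Since no polytope with more than $N$ vertices is admitted, we may assume that $N$ is
large.
The cyclic $d$-polytope $Q$ with $n$ vertices is simplicial and has
$\Theta(n^{\lfloor d/2\rfloor})$ facets, see \cite{Ziegler}.
Choose $n=O(N^{1/\lfloor d/2\rfloor})$ such that it has at least $2(d+1)N$ facets.
Each facet shares ridges with $d$ others, so there is a set $\mc{F}$ of $2N$ facets no two
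of which share a ridge.

For a realization $P$ of $Q$ with labeled vertices, let $\mc{F}(P)$ be the set of all
$F\in\mc{F}$ that are seen by some $a_i$.
Lemma \ref{lem:sees}a) gives $\#\mc{F}(P)\le N$.
We claim that only $N^{O(n)}$ different sets $\mc{F}(P)$ occur.
Let a facet $G$ have vertices $y_1,\ldots,y_d$, fix a vertex $y_0\notin G$, and let $c$ be
the generalized cross product of $y_2-y_1,\ldots,y_d-y_1$.
Then $u_G:=(c^T(y_1-y_0))c$ is an outer normal whose entries are polynomials of degree at
most $2d-1$ in the $dn$ vertex coordinates.
By Lemma \ref{lem:sees}b), Carath\'eodory's theorem and Cramer's rule, the set $\mc{F}(P)$
is determined by the signs of the $d\times d$ minors of the matrix whose columns are all
$u_G$ and all $a_i$.
These are $N^{O(1)}$ polynomials of degree at most $2d^2$, so the claim follows
from \eqref{signs}.

Choose $r=O(n\log N)$ such that $2^r$ exceeds the number of sets $\mc{F}(P)$.
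Since $d\ge4$ and $N$ is large, we have $r\le N$.
Fewer than $2^r\binom{N}{r}\le\binom{2N}{r}$ subsets of $\mc{F}$ with $r$ elements are
contained in some $\mc{F}(P)$.
So there is such a subset $\mc{S}$ that is contained in none.
Let $Q'$ arise from $Q$ by stacking one vertex $w_F$ onto each $F\in\mc{S}$.
This polytope is simplicial and has $n+r=O(N^{1/\lfloor d/2\rfloor}\log N)$ vertices.

Assume that $\bm{a}$ admits $Q'$, and take $P'\cong Q'$ as in Lemma \ref{lem:basic}b).
By Lemma \ref{lem:unstack}, deleting all stacked vertices leaves a realization $P$ of $Q$.
For $F\in\mc{S}$, deleting all stacked vertices except $w_F$ leaves a polytope that has
all facets $G\neq F$ of $P$ among its facets.
Hence $w_F\in P^F$.
Since $w_F$ is the unique maximizer of some $a_i^Tx$ on $P'$, this direction $a_i$
sees $F$.
Thus $\mc{S}\subset\mc{F}(P)$, contrary to the choice of $\mc{S}$.
\end{proof}

In other words, admitting all simplicial $d$-polytopes with at most $n$ vertices requires
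$\Omega((n/\log n)^{\lfloor d/2\rfloor})$ directions when $d\ge4$.
We do not claim that this bound is sharp.
It completes the answer to the question from the introduction.

\begin{corollary}
If $d\in\{2,3\}$, then there is a universal tuple $\bm{a}\in\R^{d\times N}$ for every
$N>d$.
If $d\ge4$, then there is one for at most finitely many $N$.
\end{corollary}

\begin{proof}
The case $d=2$ was noted in Section \ref{sec:background}, and the case $d=3$ is
Theorem \ref{thm:main}.
For $d\ge4$ and large $N$, the polytope from Theorem \ref{thm:higher} has fewer than $N$
vertices.
Stack further vertices onto it until there are exactly $N$.
By Lemma \ref{lem:unstack}, the result is not admitted either.
\end{proof}

\end{document}
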